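# OPTIMAL ROBUSTNESS CERTIFICATES FOR RATE ENCODED SPIKING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rate encoded spiking neural network receives each pixel as $T$ independent Bernoulli spikes, which makes its average output a smoothed classifier. Mukhoty et al. (2024) certified this classifier in an $l_1$-ball of radius $(p_a-p_b)/(2T3^{T-1})$, where $p_a$ and $p_b$ are the two largest class probabilities. We prove that the largest radius certifiable from the class probabilities is exactly
$$(1-p_b)^{1/T}\left(1-(1+p_a-p_b)^{-1/T}\right),$$
for every latency, dimension and probability vector. At $T=4$, the published certified accuracies therefore hold at radii 35 to 42 times larger. We then allow the certificate to use the input image. For every image, latency and margin, we determine the whole set of certifiable perturbations up to dilation by an absolute constant. Finally, we show that the optimal $l_1$ radius decays as $1/T$ if some pixel equals 0 or 1, and as $1/\sqrt T$ otherwise, and we find both leading constants.

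## 1 INTRODUCTION

Spiking neural networks (SNNs) communicate through binary events, which makes them cheap to run on neuromorphic hardware. A static image has to be converted into such events before the network can process it. Rate encoding does this by letting a pixel of intensity $x_i\in[0,1]$ fire with probability $x_i$ at each of $T$ time steps. Sharmin et al. (2020) found experimentally that these networks resist adversarial perturbations, and that the resistance weakens as the latency $T$ grows.

Mukhoty et al. (2024) explained this effect by viewing rate encoding as randomized smoothing. Their main result (Theorem 5 there) states that the smoothed prediction survives every perturbation $\boldsymbol\delta$ with
$$\|\boldsymbol\delta\|_1<\frac{p_a-p_b}{2T\,3^{T-1}}. \tag{1}$$
They left two problems open: the true dependence on the latency, and guarantees in other norms.

A coupling of the two spike trains removes the factor $3^{T-1}$, but the resulting radius is still not optimal. A class probability cannot move at the maximal speed from every starting value, and two class probabilities cannot always move at their maximal speeds together. A global Lipschitz constant also ignores the image, although a gray pixel is much noisier than a black one. We account for both effects and prove matching converses.

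**Our Contributions:** Theorem 1 gives the exact $l_1$ radius certifiable from the class probabilities. It is at least $3^{T-1}$ times the radius (1). Even for $T=1$ it is strictly larger whenever $p_a+p_b<1$. Together with Lemma 3, it gives the optimal radius in every $l_q$-norm to within a factor $2^{1/T}$.

Theorem 4 treats certificates that also read the image. One explicit sum over the pixels describes, up to absolute constants, which perturbations can be certified from the image and the margin. Theorem 8 gives a dimension-free $l_2$ certificate, and Corollary 3 shows that its leading constant is optimal.

## 2 BACKGROUND AND RELATED WORK

**Rate Encoding:** For $\mathbf x\in[0,1]^d$, let $P_{\mathbf x}$ be the law of independent spikes $z_{i,t}\sim Ber(x_i)$, for $i\le d$ and $t\le T$. Write $\mathbb E_{\mathbf x}$ for its expectation and $K_i=\sum_t z_{i,t}$ for the spike counts. A base classifier is any map $f:\{0,1\}^{d\times T}\to\mathbb P(\mathcal Y)$, so every neuron model and architecture is covered. The smooth classifier is
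$$g_T(\mathbf x)=\mathbb E_{\mathbf x}[f(\mathbf z)].$$
Let $\mathbf p=g_T(\mathbf x)$, let $a$ and $b$ be its top two classes, and call $\Delta=p_a-p_b>0$ the *margin*. Perturbations always satisfy $\mathbf x'=\mathbf x+\boldsymbol\delta\in[0,1]^d$. The prediction is *kept* at $\mathbf x'$ if $g_T(\mathbf x')_a>g_T(\mathbf x')_c$ for all $c\ne a$, and is *lost* otherwise. A pixel is *saturated* if $x_i\in\{0,1\}$. A *test* is a $[0,1]$-valued function of the spikes. Logarithms are natural, and $\Phi$ is the standard normal CDF.

**Defenses for SNNs:** Liang et al. (2022) adapt bound propagation to spiking neurons. Work following (1) has changed the encoder, through randomized smoothing coding (Wu et al., 2024), signed spikes (Mukhoty et al., 2025) or stochastic quantization (Liu et al., 2026). We know of no sharper certificate than (1) in the literature on the Bernoulli encoder.

**Randomized Smoothing:** Cohen et al. (2019) proved that $\frac\sigma2(\Phi^{-1}(p_a)-\Phi^{-1}(p_b))$ is the optimal $l_2$ radius for Gaussian noise. Lee et al. (2019) obtained tight $l_0$ certificates for discrete noise. As in those papers, optimality here is over all base classifiers consistent with the given information.

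The method of integrating a gradient bound that depends on the class probability comes from Salman et al. (2019) and Yang et al. (2020). For Theorem 1 we apply it to two classes jointly. Levine & Feizi (2021) point out that a tight $l_1$ Lipschitz constant need not give a tight certificate. Certificates based on divergences appear in Li et al. (2019) and Dvijotham et al. (2020).

**Testing Product Distributions:** Pensia et al. (2024) and Kazemi et al. (2025) characterize the sample complexity of testing by a Hellinger divergence whose order is tuned to the error probabilities. Smirnov (2026) and Avital et al. (2026) determine the total variation (TV) distance between product measures up to constants. Theorem 4 uses the tuned order for large margins. For small margins it uses a split into linear and quadratic terms, as in Avital et al., and Smirnov's characteristic function argument. What it adds is an explicit description of the certifiable perturbations that is uniform over all margins.

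## 3 OPTIMAL ROBUSTNESS UNDER MULTI-BERNOULLI SMOOTHING

### 3.1 THE EXACT $l_1$ RADIUS

**Theorem 1.** *Let $T,d\ge1$, and define*
$$R_T(p_a,p_b)=(1-p_b)^{1/T}\left(1-(1+p_a-p_b)^{-1/T}\right). \tag{2}$$

*(i) For every base classifier and input, the prediction is kept whenever $\|\boldsymbol\delta\|_1<R_T(p_a,p_b)$.*

*(ii) For every probability vector $\mathbf p$ with $p_a>p_b$, there are a base classifier and an input with $g_T(\mathbf x)=\mathbf p$ whose prediction is lost under a perturbation with $\|\boldsymbol\delta\|_1=R_T(p_a,p_b)$.*

To compare (2) with (1), note that $(1-p_b)/(1+\Delta)\ge\frac12$, with equality only if $p_a+p_b=1$. Concavity, first in $\Delta$ and then in $1/T$, gives
$$R_T\ \ge\ 2^{-1/T}\big((1+\Delta)^{1/T}-1\big)\ \ge\ (1-2^{-1/T})\Delta\ \ge\ \frac{\Delta}{2T}. \tag{3}$$
Since $R_T$ increases in $p_a$ and decreases in $p_b$, confidence bounds can be substituted for them.

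**Corollary 1.** *If $p_a\ge\underline{p_a}>\frac12$, the prediction is kept whenever*
$$\|\boldsymbol\delta\|_1<R_T(\underline{p_a},1-\underline{p_a})=\underline{p_a}^{\,1/T}-2^{-1/T}.$$
*No larger radius follows from $\underline{p_a}$ alone.*

The proof of Theorem 1 rests on a joint derivative bound for two tests, which is proved in the appendix.

**Lemma 2.** *Let $\phi_1,\phi_2$ be tests, $A(\mathbf x)=\mathbb E_{\mathbf x}\phi_1$ and $B(\mathbf x)=\mathbb E_{\mathbf x}\phi_2$. For every $i$ and $\mathbf x$, with the convention $0^0=1$,*
$$\big|(1-A)\,\partial_iB-(1-B)\,\partial_iA\big|\le T\big(1-\min\{A,B\}\big)^{1-1/T}.$$

*Proof of Theorem 1.* (i) Suppose that a class $c\ne a$ ties or overtakes $a$ at $\mathbf x+\boldsymbol\delta$. Put $A(t)=g_T(\mathbf x+t\boldsymbol\delta)_a$ and $B(t)=g_T(\mathbf x+t\boldsymbol\delta)_c$. Let $t_0\le1$ be the first time at which $A=B$. On $[0,t_0]$ we have $B\le A$, and hence $B\le\frac12$.

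With $\kappa=(1+A-B)^{-1-1/T}\in(0,1]$, differentiation of (2) gives
$$\frac{d}{dt}R_T(A,B)=-\frac{\kappa\big[(1-A)\dot B-(1-B)\dot A\big]+(1-\kappa)\dot B}{T(1-B)^{1-1/T}}.$$
Lemma 2 for the pair $(f_a,f_c)$ bounds the absolute value of the square bracket by $T(1-B)^{1-1/T}\|\boldsymbol\delta\|_1$. Lemma 2 for the pair $(1-f_c,f_c)$ bounds $|\dot B|$ by the same quantity. Thus $|\frac d{dt}R_T(A,B)|\le\|\boldsymbol\delta\|_1$. Since $R_T(A,B)$ vanishes at $t_0$,
$$\|\boldsymbol\delta\|_1\ge R_T(p_a,p_c)\ge R_T(p_a,p_b).$$

(ii) Take $x_1=1-(1-p_b)^{1/T}$. If pixel 1 fires at least once, let $f$ output class $b$. Otherwise let $f$ give probability $p_c/(1-p_b)$ to each $c\ne b$. The pixel is silent with probability $1-p_b$, so $g_T(\mathbf x)=\mathbf p$.

Raising $x_1$ by $R_T$ lowers the probability of silence to $(1-p_b)/(1+\Delta)$. Classes $a$ and $b$ then both have probability $p_a/(1+\Delta)$, and any further increase makes $b$ win. $\square$

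With two classes, this extremal classifier is deterministic. It reports whether a single integrate-and-fire neuron ever fires, when that neuron is connected to pixel 1 by a weight above its threshold.

### 3.2 SATURATED PIXELS AND OTHER NORMS

**Lemma 3.** *Let $\mathbf p$ have margin $\Delta$. If $\boldsymbol\delta$ is supported on saturated pixels of $\mathbf x$ and $\|\boldsymbol\delta\|_1\ge T^{-1}\log(1+\Delta)$, then some base classifier with $g_T(\mathbf x)=\mathbf p$ loses its prediction at $\mathbf x+\boldsymbol\delta$.*

The proof is in the appendix. By (3), $T^{-1}\log(1+\Delta)\le2^{1/T}R_T$. Every $\boldsymbol\delta\in[-1,1]^d$ is a valid perturbation of some binary image. Hence any set of perturbations certified from $\mathbf p$ alone lies in the $l_1$-ball of radius $2^{1/T}R_T$. In particular, for $1\le q\le\infty$, the best $l_q$ radius certifiable from $\mathbf p$ lies between $d^{1/q-1}R_T$ and $2^{1/T}d^{1/q-1}R_T$.

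### 3.3 PREDICTION AND CERTIFICATION

The sampling procedures of Cohen et al. (2019), as adapted by Mukhoty et al. (2024), need no change. They select a class and compute a lower bound $\underline{p_a}$ on its probability, valid with probability $1-\alpha$. When $\underline{p_a}>\frac12$, we return the radius $\underline{p_a}^{\,1/T}-2^{-1/T}$. Corollary 1 is a deterministic consequence of $p_a\ge\underline{p_a}$, so the error rate and the number of forward passes stay the same.

## 4 CERTIFICATES THAT USE THE INPUT

Any improvement on Theorem 1 needs more information than $\mathbf p$. The image itself is available at no cost. All proofs for this section are in the appendix.

### 4.1 THE CERTIFIABLE REGION

**Definition 1.** *A perturbation $\boldsymbol\delta$ is $\Delta$-safe at $\mathbf x$ if the prediction is kept at $\mathbf x+\boldsymbol\delta$ for every base classifier whose margin at $\mathbf x$ is at least $\Delta$.*

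The safe perturbations form the largest region that can be certified from the image and the margin. For $0<\Delta<1$, set
$$v_i=\min\{x_i,1-x_i\},\qquad L=\max\Big\{2,\ \log\frac1{1-\Delta}\Big\},$$
$$\psi(r,v)=r\min\Big\{1,\ \frac{\log(1+r/v)}{L}\Big\},\qquad \Psi(\boldsymbol\eta)=T\sum_{i=1}^d\psi(|\eta_i|,v_i),$$
where $\psi(r,0)=r$. For $\lambda\ge1$, monotonicity and concavity of the logarithm give
$$\lambda\Psi(\boldsymbol\eta)\le\Psi(\lambda\boldsymbol\eta)\le\lambda^2\Psi(\boldsymbol\eta). \tag{4}$$

**Theorem 4.** *For all $T$, $d$, $\mathbf x\in[0,1]^d$ and $0<\Delta<1$:*

*(i) if $\Psi(\boldsymbol\delta/\Delta)\le1/25$, then $\boldsymbol\delta$ is $\Delta$-safe at $\mathbf x$;*

*(ii) if $\Psi(\boldsymbol\delta/\Delta)\ge130$, then $\boldsymbol\delta$ is not $\Delta$-safe at $\mathbf x$.*

By (4), among valid perturbations the safe region lies between the dilates of $\{\Psi\le1\}$ by $\Delta/25$ and by $130\Delta$. This gives a radius in every norm.

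**Corollary 2.** *For $1\le q\le\infty$, let $\rho_q=\min\{\|\boldsymbol\eta\|_q:\boldsymbol\eta\in\mathbb R^d,\ \Psi(\boldsymbol\eta)\ge1\}$. Every perturbation with $\|\boldsymbol\delta\|_q<\Delta\rho_q/25$ is $\Delta$-safe. If $130\Delta\rho_q\le\frac12$, some perturbation of norm $130\Delta\rho_q$ is not. With $v=\min_iv_i$, we have $\rho_2\ge\sqrt{Lv/T}$ and*
$$\frac{\bar\rho}{2}\le\rho_1\le\bar\rho,\qquad \bar\rho=\frac1T\max\bigg\{1,\ \frac{L}{\log\big(1+\sqrt{L/(Tv)}\big)}\bigg\},$$
*where $\bar\rho=1/T$ if $v=0$.*

For $v>0$, the certified radius grows without bound as $\Delta\to1$. The ceiling of $\frac12$ noted by Mukhoty et al. (2024) therefore disappears once the certificate reads an unsaturated image.

Theorem 4 uses two estimates, in the notation above.

**Lemma 5.** *Let $s=1/L$ and $H=\sum_{\mathbf z}P_{\mathbf x}(\mathbf z)^sP_{\mathbf x'}(\mathbf z)^{1-s}$. Then*
$$1-\tfrac52\Psi(\boldsymbol\delta)\le H\le e^{-\Psi(\boldsymbol\delta)/7}.$$

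**Lemma 6.** *If $\Delta\le\frac13$ and $\Psi(\boldsymbol\delta/\Delta)\ge130$, then $\mathrm{TV}(P_{\mathbf x},P_{\mathbf x'})\ge\Delta$.*

### 4.2 THE SHARP DEPENDENCE ON LATENCY

For unsaturated images, a gradient bound gives the exact leading constant. Let $I(u)=\Phi'(\Phi^{-1}(u))$, with $I(0)=I(1)=0$.

**Lemma 7.** *If $x_i(1-x_i)\ge\sigma^2>0$ for all $i$, then for every class $c$,*
$$\|\nabla g_T(\mathbf x)_c\|_2\le\frac{\sqrt T}{\sigma}I\big(g_T(\mathbf x)_c\big)+\frac1{2\sigma^2}.$$

**Theorem 8.** *Suppose that every coordinate $y$ of $\mathbf x$ and of $\mathbf x+\boldsymbol\delta$ satisfies $y(1-y)\ge\sigma^2>0$. Then the prediction is kept if*
$$\|\boldsymbol\delta\|_2<\frac{\sigma}{2\sqrt T}\int_{p_b}^{p_a}\frac{du}{I(u)+1/(2\sigma\sqrt T)}. \tag{5}$$

Let $R_q^*(\mathbf x,\mathbf p,T)$ be the infimum of $\|\boldsymbol\delta\|_q$ over the perturbations under which some base classifier with $g_T(\mathbf x)=\mathbf p$ loses its prediction. This is the best radius certifiable from the image and all the class probabilities.

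**Corollary 3.** *Fix $\mathbf x$ and $\mathbf p$ with $p_a>p_b>0$. If $\mathbf x$ has a saturated pixel, then*
$$\lim_{T\to\infty}T\,R_1^*=\log(1+p_a-p_b).$$
*Otherwise, with $\sigma_{\mathbf x}^2=\min_ix_i(1-x_i)$ and for every $1\le q\le2$,*
$$\lim_{T\to\infty}\sqrt T\,R_q^*=\frac{\sigma_{\mathbf x}}2\big(\Phi^{-1}(p_a)-\Phi^{-1}(p_b)\big).$$

## 5 CERTIFIED ACCURACY

Corollary 1 applies directly to existing measurements, and we ran no new experiments. Table 3 of Mukhoty et al. (2024) uses $T=4$ and $\alpha=0.01$. Each of its columns counts the correctly classified test images whose bound $\underline{p_a}$ reaches a fixed threshold. The same images are certified at the larger radii below.

| Threshold on $\underline{p_a}$ | 0.60 | 0.70 | 0.80 | 0.90 | 0.95 |
|---|---|---|---|---|---|
| Radius from (1) | 0.00093 | 0.00185 | 0.00278 | 0.00370 | 0.00417 |
| **Radius from Corollary 1** | **0.0392** | **0.0737** | **0.1048** | **0.1331** | **0.1463** |
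| CIFAR-10 | 72.48 | 67.62 | 60.29 | 49.71 | 37.01 |
| CIFAR-100 | 41.80 | 37.62 | 32.02 | 25.36 | 18.49 |
| ImageNet-100 | 51.38 | 46.70 | 41.04 | 33.54 | 24.52 |
| SVHN | 81.67 | 76.85 | 69.15 | 56.67 | 41.18 |

Table 1: Certified accuracies (%) measured by Mukhoty et al. (2024) for their CLEAN(R) models, with the old and new $l_1$ radii. For 8-bit images, the budget in the last column grows from 1 gray level to 37.

## 6 DISCUSSIONS

The $l_1$ radius certifiable from class probabilities is now known exactly. Its $1/T$ decay comes from pixels at or near saturation, where the encoder adds almost no noise. On an unsaturated image and at large latency, rate encoding certifies the same $l_2$ radius as Gaussian noise of variance $\sigma_{\mathbf x}^2/T$.

The constants in Theorem 4 are not optimized, and in the setting of Table 1 the radius of Corollary 1 is the one to use. Our converses range over all base classifiers. A trained network may be far more robust, but certifying this requires further information about that network.

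## A APPENDIX

### A.1 PROOFS FOR SECTION 3

**Proof of Lemma 2.** Fix all coordinates except $\xi=x_i$, and put $y=1-\xi$ and $K=K_i$. By continuity, assume $0<\xi<1$. The conditional law of the spikes given $K$ does not depend on $\xi$. We may therefore replace each test by its conditional expectation given $K$.

For a test $\phi(K)$ with mean $U(\xi)$,
$$U'=T\sum_{k=0}^{T}\phi(k)(\beta_{k-1}-\beta_k)=\frac{\mathbb E[\phi(K)(K-T\xi)]}{\xi y}, \tag{6}$$
where $\beta_k=\binom{T-1}{k}\xi^ky^{T-1-k}$ and $\beta_{-1}=\beta_T=0$. Let $W=(1-A)B'-(1-B)A'$.

*Case 1: $\max_k\beta_k\le\frac12$.* The sequence $\beta_k$ is unimodal, so its upward steps and its downward steps each have total size $\max_k\beta_k$. By (6), $|A'|,|B'|\le T/2$. Hence
$$|W|\le \tfrac T2(2-A-B)\le T(1-\min\{A,B\}),$$
which implies the claim.

*Case 2: $\max_k\beta_k>\frac12$.* For $0<k<T-1$,
$$\frac{\beta_{k-1}\beta_{k+1}}{\beta_k^2}=\frac{k}{k+1}\cdot\frac{T-1-k}{T-k}\ge\frac14 .$$
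Thus $\beta_{k-1}+\beta_{k+1}\ge\beta_k$, which forces $\beta_k\le\frac12$. The maximum is therefore at $k=0$ or $k=T-1$. The reflection $(\xi,K)\mapsto(1-\xi,T-K)$ only changes the sign of $W$, so we may assume $y^{T-1}>\frac12$.

Put $w=1-B$. We show that $W\le Tw^{1-1/T}$, without assuming any order between $A$ and $B$. Exchanging the tests then gives $-W\le T(1-A)^{1-1/T}$, and the lemma follows.

Let $\pi_0=y^T=\mathbb P(K=0)$. Every test satisfies $\mathbb E[K\phi]\ge\mathbb E[\phi\mathbf 1_{K\ge1}]\ge(U-\pi_0)_+$. So (6) gives
$$-\frac{yU'}{T}\le U-\frac{(U-\pi_0)_+}{T\xi}.$$
Apply this to $1-\phi_2$ with weight $1-A$, and to $\phi_1$ with weight $w$. Adding the results yields
$$\frac{yW}{T}\le w-\frac{N}{T\xi},\qquad N=(1-A)(w-\pi_0)_++w(A-\pi_0)_+ . \tag{7}$$

If $w\le\pi_0$, then $y\ge w^{1/T}$, and (7) gives $W/T\le w/y\le w^{1-1/T}$.

Now let $w>\pi_0$. Then $N\ge(1-\pi_0)(w-\pi_0)$. This is immediate if $A\le\pi_0$, and otherwise the difference of the two sides is $\pi_0(A-\pi_0)\ge0$. Set $\tau=w^{1/T}\in(y,1]$ and $G=\sum_{k=0}^{T-1}y^k$. Since $y^{T-1}>\frac12$, we have $G\ge(T+1)/2\ge\sqrt T$. Moreover,
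$$1-\pi_0=\xi G,\qquad w-\pi_0=(\tau-y)\sum_{k=0}^{T-1}\tau^{T-1-k}y^k\ge(\tau-y)\tau^{T-1}G .$$
Hence $N/(T\xi)\ge(\tau-y)\tau^{T-1}=w-y\tau^{T-1}$. By (7), $W/T\le\tau^{T-1}=w^{1-1/T}$. $\square$

**Proof of Lemma 3.** Under $P_{\mathbf x}$, the spikes on the support of $\boldsymbol\delta$ form a deterministic pattern. Let $f$ output $\mathbf p$ when it sees this pattern, and class $b$ otherwise. Under $P_{\mathbf x'}$ the pattern has probability
$$Q=\prod_i(1-|\delta_i|)^T\le e^{-T\|\boldsymbol\delta\|_1}\le\frac1{1+\Delta}.$$
Therefore $g_T(\mathbf x')_a-g_T(\mathbf x')_b=Q\Delta-(1-Q)\le0$. $\square$

### A.2 PROOFS FOR SECTION 4.1

**Proof of Lemma 5.** Recall that $0<s\le\frac12$, and put $k(u,u')=su+(1-s)u'-u^s(u')^{1-s}\ge0$.

For $u>0$ and $r\ge0$,
$$k(u,u+r)=(1-s)\int_0^r\big[1-(1+t/u)^{-s}\big]\,dt .$$
The integrand is increasing, concave and zero at $0$. Its value at $r$ is $1-e^{-m}$ with $m=s\log(1+r/u)$. So the integral lies between $\frac r2(1-e^{-m})$ and $r(1-e^{-m})$. Since $(1-e^{-1})\min\{1,m\}\le1-e^{-m}\le\min\{1,m\}$, we obtain
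$$\tfrac17\psi(r,u)\le k(u,u+r)\le\psi(r,u). \tag{8}$$
This also holds for $u=0$, where $k(0,r)=(1-s)r$.

For $0<r\le u$, the binomial series gives $k(u,u-r)=u\sum_{j\ge2}c_j(r/u)^j$. Here $c_j\ge0$, $c_2=s(1-s)/2$ and $\sum_jc_j=s$. Thus $k(u,u-r)$ lies between $sr^2/(4u)$ and $sr^2/u$. In this range $\psi(r,u)$ lies between $(\log2)sr^2/u$ and $sr^2/u$. Hence
$$\tfrac14\psi(r,u)\le k(u,u-r)\le\tfrac32\psi(r,u). \tag{9}$$

By independence, $H=\prod_i(1-h_i)^T$, where $h_i=k(x_i,x_i')+k(1-x_i,1-x_i')\in[0,1]$. When $\delta_i\neq0$, one term of $h_i$ is of type (8) and the other of type (9). One of their first arguments equals $v_i$, and the other is at least $v_i$. As $\psi$ is nonincreasing in its second argument,
$$\tfrac17\psi(|\delta_i|,v_i)\le h_i\le\tfrac52\psi(|\delta_i|,v_i).$$
The lemma follows from $1-T\sum_ih_i\le H\le\exp(-T\sum_ih_i)$. $\square$

**Proof of Lemma 6.** Let $\boldsymbol\eta=\boldsymbol\delta/\Delta$ and $m_j=\min\{1,|\eta_j|/v_j\}$, with $m_j=1$ if $v_j=0$. Put $M=T\sum_j|\eta_j|m_j$. Then $M\ge\Psi(\boldsymbol\eta)\ge130$ and $T\sum_jv_jm_j^2\le M$.

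For $0\le\lambda\le\frac23$, set $t_j=\lambda\,\mathrm{sign}(\delta_j)\,m_j/\sqrt M$, so that $|t_j|<\pi/2$. Define
$$\chi(\mathbf y)=\mathbb E_{\mathbf y}\,e^{\mathrm i\sum_jt_jK_j}=\prod_j\zeta_j(y_j)^T,\qquad \zeta_j(y)=1-y+ye^{\mathrm it_j}.$$
Since $|\zeta_j(y)|^2=1-2y(1-y)(1-\cos t_j)$,
$$|\chi(\mathbf x)|^2\ge1-T\sum_jv_jt_j^2\ge1-\lambda^2\ge\tfrac59 .$$

Each $\zeta_j(y)$ has positive real part and modulus at most 1, and $\frac d{dy}\arg\zeta_j(y)=\sin t_j/|\zeta_j(y)|^2$. The phase difference between $\chi(\mathbf x')$ and $\chi(\mathbf x)$ therefore satisfies
$$\omega(\lambda):=T\sum_j\big[\arg\zeta_j(x_j')-\arg\zeta_j(x_j)\big]\ge T\sum_j|\delta_j|\sin|t_j|\ge\frac2\pi\lambda\Delta\sqrt M .$$
Now $\omega$ is continuous, $\omega(0)=0$, and
$$\omega(\tfrac23)\ge\frac{4\sqrt{130}}{3\pi}\Delta\ge\frac{3\pi}2\Delta\ge\arcsin(3\Delta).$$
Choose $\lambda$ with $\sin\omega(\lambda)=3\Delta$. Because $\chi$ is the mean of a function of modulus one,
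$$2\,\mathrm{TV}(P_{\mathbf x},P_{\mathbf x'})\ge|\chi(\mathbf x')-\chi(\mathbf x)|\ge|\chi(\mathbf x)|\sin\omega(\lambda)\ge\sqrt5\,\Delta\ge2\Delta.\qquad\square$$

**Proof of Theorem 4.** Put $\varepsilon=(1-\Delta)/2$, $s=1/L$ and $\boldsymbol\eta=\boldsymbol\delta/\Delta$. The perturbation fails to be safe if and only if some test satisfies
$$\mathbb E_{\mathbf x}\phi\le\varepsilon,\qquad\mathbb E_{\mathbf x'}\phi\ge\tfrac12. \tag{10}$$
Indeed, if class $c$ ties or overtakes $a$, take $\phi=(1-f_a+f_c)/2$. Conversely, given $\phi$, take $f_a=1-\phi$ and $f_b=\phi$.

(i) Suppose that $\Psi(\boldsymbol\eta)\le1/25$ and that (10) holds.

*Case $L>2$.* Here $(2\varepsilon)^s=e^{-1}$. Scale $\phi$ down so that $\mathbb E_{\mathbf x'}\phi=\frac12$. Split the sum defining $H$ with weights $\phi$ and $1-\phi$, and apply Hölder's inequality to each part:
$$H\le\varepsilon^s2^{s-1}+2^{s-1}\le\frac1{2e}+\frac1{\sqrt2}<0.9 .$$
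But $\Psi(\boldsymbol\delta)\le\Psi(\boldsymbol\eta)\le1/25$, so Lemma 5 gives $H\ge0.9$, a contradiction.

*Case $L=2$.* Let $J=\{i:|\eta_i|\ge v_i\}$, and put
$$S_1=T\sum_{i\in J}|\eta_i|,\qquad S_2=T\sum_{i\notin J}\eta_i^2/v_i.$$
Since $\frac12\log2>\frac13$, we have $S_1+S_2\le3\Psi(\boldsymbol\eta)\le0.12$.

First perturb only the pixels outside $J$. The Kullback–Leibler divergence of the new law from $P_{\mathbf x}$ is at most the sum of the $\chi^2$ divergences of the individual spikes, which is
$$T\sum_{i\notin J}\frac{\delta_i^2}{x_i(1-x_i)}\le2\Delta^2S_2 .$$
By Pinsker's inequality, this step moves the law by at most $\Delta\sqrt{S_2}$ in total variation. Perturbing the pixels in $J$ moves it by at most a further $\Delta S_1$, by coupling the spikes one at a time. So
$$\mathrm{TV}(P_{\mathbf x},P_{\mathbf x'})\le(0.12+\sqrt{0.12})\Delta<\Delta/2 .$$
This contradicts (10), which requires a distance of at least $\Delta/2$.

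(ii) Suppose that $\Psi(\boldsymbol\eta)\ge130$.

*Case $\Delta\le\frac13$.* Lemma 6 gives an event $E$ with $P_{\mathbf x'}(E)-P_{\mathbf x}(E)\ge\Delta$. The test $\phi=\frac12(1+\mathbf 1_E-P_{\mathbf x'}(E))$ satisfies (10).

*Case $\Delta>\frac13$.* By (4), $\Psi(\boldsymbol\delta)\ge\Delta^2\Psi(\boldsymbol\eta)\ge130/9$. Let $\phi$ be the indicator of $\{\mathbf z:P_{\mathbf x}(\mathbf z)\le\varepsilon P_{\mathbf x'}(\mathbf z)\}$, so that $\mathbb E_{\mathbf x}\phi\le\varepsilon$. Outside this set, $P_{\mathbf x'}\le\varepsilon^{-s}P_{\mathbf x}^sP_{\mathbf x'}^{1-s}$. Also $\varepsilon^{-s}=2^s(1-\Delta)^{-s}\le\sqrt2\,e$. Lemma 5 now gives
$$\mathbb E_{\mathbf x'}(1-\phi)\le\varepsilon^{-s}H\le\sqrt2\,e^{1-130/63}<\tfrac12,$$
and (10) holds. $\square$

**Proof of Corollary 2.** If $\|\boldsymbol\delta\|_q<\Delta\rho_q/25$, then $\Psi(25\boldsymbol\delta/\Delta)<1$. By (4), Theorem 4(i) applies.

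For the converse, take a minimizer $\boldsymbol\eta$ and choose its signs so that $\eta_i$ points from $x_i$ toward the farther endpoint of $[0,1]$. The vector $\boldsymbol\delta=130\Delta\boldsymbol\eta$ has $\|\boldsymbol\delta\|_\infty\le\frac12$, so it is a valid perturbation. By (4), Theorem 4(ii) applies.

The bound on $\rho_2$ follows from $\psi(r,v_i)\le r^2/(Lv)$ when $v>0$, and is trivial when $v=0$.

For $\rho_1$, the ratio $\psi(r,v)/r$ is nondecreasing in $r$ and nonincreasing in $v$. Hence $\Psi(\boldsymbol\eta)\le T\psi(\|\boldsymbol\eta\|_1,v)$, with equality when $\boldsymbol\eta$ is supported on one pixel attaining $v$. If $v=0$, this gives $\rho_1=1/T$. If $v>0$, it gives $\rho_1=\max\{1/T,vy\}$, where $y\log(1+y)=m:=L/(Tv)$. From $y/(1+y)\le\log(1+y)\le y$ we get $\sqrt m\le y\le m+\sqrt m$. Thus
$$\log(1+\sqrt m)\le\log(1+y)\le2\log(1+\sqrt m).$$
Substituting into $vy=L/(T\log(1+y))$ completes the proof. $\square$

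### A.3 PROOFS FOR SECTION 4.2

We use the following theorem of Goldstein (2010). Let $S=\sum_jX_j$ be a finite sum of independent centered variables with finite third moments and $\mathbb ES^2=\mu^2>0$. Then the $L^1$ distance between the CDF of $S/\mu$ and $\Phi$ is at most $\mu^{-3}\sum_j\mathbb E|X_j|^3$. Equivalently, $S$ can be coupled with a standard normal $Z$ so that $\mathbb E|S-\mu Z|\le\mu^{-2}\sum_j\mathbb E|X_j|^3$.

**Proof of Lemma 7.** Let $\phi=f_c$ and $u=\mathbb E_{\mathbf x}\phi$. The derivative of $g_T(\cdot)_c$ along a unit vector $\mathbf e$ is $\mathbb E_{\mathbf x}[\phi S]$, where
$$S=\sum_{i,t}\frac{e_i(z_{i,t}-x_i)}{x_i(1-x_i)} .$$
The summands are independent, centered and bounded by $\sigma^{-2}$ in absolute value. Also $\mu^2=\mathbb ES^2\le T/\sigma^2$. Goldstein's theorem provides, on an extension of the probability space, a standard normal $Z$ with $\mathbb E|S-\mu Z|\le\sigma^{-2}$.

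Among $[0,1]$-valued variables of mean $u$, the quantity $\mathbb E[\phi Z]$ is maximized by the indicator of an upper tail of $Z$, and the maximum is $I(u)$. Therefore
$$\mathbb E[\phi S]=\mu\,\mathbb E[\phi Z]+\mathbb E\big[(\phi-\tfrac12)(S-\mu Z)\big]\le\frac{\sqrt T}\sigma I(u)+\frac1{2\sigma^2}.\qquad\square$$

**Proof of Theorem 8.** By concavity of $y(1-y)$, Lemma 7 applies on the whole segment from $\mathbf x$ to $\mathbf x'$. Define the increasing function
$$\Gamma(u)=\frac\sigma{\sqrt T}\int_0^u\frac{dt}{I(t)+1/(2\sigma\sqrt T)} .$$
For every class $c$, the function $\Gamma(g_T(\cdot)_c)$ is 1-Lipschitz in the $l_2$-norm along the segment. For $c\ne a$ it follows that
$$\Gamma(g_T(\mathbf x')_a)-\Gamma(g_T(\mathbf x')_c)\ge\Gamma(p_a)-\Gamma(p_b)-2\|\boldsymbol\delta\|_2>0.\qquad\square$$

**Proof of Corollary 3.** If $\mathbf x$ has a saturated pixel, Theorem 1, Lemma 3 and (3) give
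$$R_T\le R_1^*\le T^{-1}\log(1+\Delta)\le2^{1/T}R_T .$$
This proves the first limit.

Now let $\mathbf x$ be unsaturated, and put $\mu^*=\frac12(\Phi^{-1}(p_a)-\Phi^{-1}(p_b))$. Fix $0<\sigma<\sigma_{\mathbf x}$. The integral in (5) increases to $\int_{p_b}^{p_a}du/I(u)=2\mu^*$ as $T\to\infty$. The radius in (5) thus tends to zero, so for large $T$ the hypothesis of Theorem 8 holds throughout that ball. Using $\|\boldsymbol\delta\|_2\le\|\boldsymbol\delta\|_q$ and letting $\sigma\uparrow\sigma_{\mathbf x}$, we get $\liminf\sqrt T R_q^*\ge\sigma_{\mathbf x}\mu^*$.

For the reverse inequality, choose a pixel $i$ attaining $\sigma_{\mathbf x}$. Let $U$ be uniform on $[0,1]$ and independent of the spikes, and put
$$V=\frac{K_i+U-Tx_i}{\sigma_{\mathbf x}\sqrt T}.$$
This variable has a continuous law. Assign its lower tail of $P_{\mathbf x}$-probability $p_a$ to class $a$, and its upper tail of probability $p_b$ to class $b$. Divide the rest among the other classes according to $\mathbf p$. Averaging over $U$ defines a base classifier with $g_T(\mathbf x)=\mathbf p$.

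Fix $\mu>\mu^*$ and raise $x_i$ by $\mu\sigma_{\mathbf x}/\sqrt T$, which is valid for large $T$. By the central limit theorem for triangular arrays, $V$ converges in law to $N(0,1)$ at $\mathbf x$ and to $N(\mu,1)$ at $\mathbf x'$. Hence
$$g_T(\mathbf x')_a\to\Phi(\Phi^{-1}(p_a)-\mu),\qquad g_T(\mathbf x')_b\to\Phi(\Phi^{-1}(p_b)+\mu).$$
The second limit is the larger, so the prediction is lost for all large $T$. Letting $\mu\downarrow\mu^*$ gives $\limsup\sqrt TR_q^*\le\sigma_{\mathbf x}\mu^*$. $\square$
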